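# A Short Proof of GMRES Termination for the Hamiltonian Decomposition in Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Model Predictive Control (MPC) must deliver a control action within each sample period, so guarantees on the work done by its numerical solver are valuable. Poupard, Heath and Güttel gave one for the Newton system of the interior-point method. If the Newton matrix and the state matrix are nonsingular, then unrestarted GMRES with their two preconditioners terminates, in exact arithmetic, within $n_x+1$ iterations, where $n_x$ is the number of states. In this paper, we prove this theorem from one block identity and one linear dependence among $n_x+1$ vectors in $\mathbb{R}^{n_x}$. The proof uses no explicit form of the preconditioned matrix, no minimal polynomial, no invariance of a Krylov space and no convergence theorem for GMRES.

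*Key words:* Predictive control, Optimal control, Iterative methods, Preconditioning.

## 1 Introduction

An MPC controller solves a finite-horizon optimal control problem online. When an interior-point method is used, most of the effort goes into a sequence of Newton systems whose size grows with the horizon. Rao et al. (1998) showed how to solve them directly by a Riccati recursion.

An iterative approach was taken by Poupard et al. (2020), who wrote the Newton system in Hamiltonian form and designed two block-triangular preconditioners for the GMRES method of Saad and Schultz (1986). Their main result (Theorem 6.1 of the preprint, whose numbering we use) assumes a nonsingular Newton matrix, a nonsingular state matrix and exact arithmetic. It bounds the number of unrestarted iterations by $n_x+1$ for every horizon. Their proof computes the preconditioned matrix and then bounds the degree of its minimal polynomial. The result also follows from the known theory of low-rank perturbations of the identity (see Carr et al., 2022).

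This paper gives a more direct proof under the same hypotheses. The preconditioned matrix leaves a vector unchanged whenever its last block is zero. A linear dependence supplies such a vector, and the equation saying that it is unchanged expresses the solution as an element of the GMRES search space.

In Section 2 we state the Newton system. In Section 3 we define the preconditioners and verify the one property that is needed. In Section 4 we prove the theorem and compare the argument with earlier ones. Finally, in Section 5, which the proof does not use, we recover the explicit preconditioned matrix and show that the bound is attained.

## 2 MPC formulation

Consider a linear MPC problem with dynamics $x_{k+1}=Ax_k+Bu_k$, states $x_k\in\mathbb{R}^{n_x}$, horizon $N\ge1$, a quadratic cost, and bounds on the states and inputs. Once the inputs, slacks and inequality multipliers are eliminated, an interior-point step satisfies

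$$
\begin{aligned}
\Delta x_{k+1}+G_k\Delta\lambda_{k+1}-A\Delta x_k&=b_{2k+1},\\
A^{\mathsf T}\Delta\lambda_{k+1}+Q_k\Delta x_k-\Delta\lambda_k&=b_{2k+2},\qquad k=0,\dots,N-1,\\
P_N\Delta x_N-\Delta\lambda_N&=b_{2N+1},
\end{aligned}
$$

with $\Delta x_0=0$. Here the $\lambda_k$ are the multipliers of the dynamics and the $b_i$ are residuals. The matrices $Q_k$, $R_k$ and $P_N$ are the weights including barrier terms, and $G_k=BR_k^{-1}B^{\mathsf T}$. In what follows, $G_k$, $Q_k$ and $P_N$ may be arbitrary real $n_x\times n_x$ matrices.

We write these equations as

$$
Dz=b,\qquad z=\begin{bmatrix}\Delta x_1^{\mathsf T}&\Delta\lambda_1^{\mathsf T}&\cdots&\Delta x_N^{\mathsf T}&\Delta\lambda_N^{\mathsf T}&\Delta\lambda_0^{\mathsf T}\end{bmatrix}^{\mathsf T}, \tag{1}
$$

which is system (11) of Poupard et al. (2020). Vectors are partitioned into $2N+1$ blocks of length $n_x$. The *last block* of a vector thus consists of its final $n_x$ entries.

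## 3 Incomplete LU factorization

The preconditioners are those of Poupard et al. (2020, (13) and (14)). The right one is

$$
H_R=\operatorname{diag}\left(\begin{bmatrix}I&G_0\\0&I\end{bmatrix},\dots,\begin{bmatrix}I&G_{N-1}\\0&I\end{bmatrix},\,I\right), \tag{2}
$$

and the left one is

$$
H_Q=\begin{bmatrix}
I&&&&&&&\\
0&A^{\mathsf T}&&&&&&\\
-A&AG_0&I&&&&&\\
Q_1&F_1&0&A^{\mathsf T}&&&&\\
&&\ddots&\ddots&\ddots&&&\\
&&&-A&AG_{N-2}&I&&\\
&&&Q_{N-1}&F_{N-1}&0&A^{\mathsf T}&\\
&&&&&P_N&F_N&I
\end{bmatrix}, \tag{3}
$$

where $F_k=-(Q_kG_{k-1}+I)$ for $1\le k<N$ and $F_N=-(P_NG_{N-1}+I)$. Both matrices are block triangular. The matrix $H_R$ is always invertible, and $H_Q$ is invertible exactly when $A$ is. As in the original work, we therefore take $A$ to be nonsingular. The preconditioned system is

$$
\tilde D\tilde z=\tilde b,\qquad \tilde D=H_Q^{-1}DH_R^{-1},\quad \tilde z=H_Rz,\quad \tilde b=H_Q^{-1}b. \tag{4}
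$$

For $1\le k<N$, block columns $2k-1$ and $2k$ of both $H_Q$ and $D$ vanish outside block rows $2k-1,\dots,2k+2$. In those rows,

$$
\underbrace{\begin{bmatrix}I&0\\0&A^{\mathsf T}\\-A&AG_{k-1}\\Q_k&F_k\end{bmatrix}}_{\text{from }H_Q}
\underbrace{\begin{bmatrix}I&G_{k-1}\\0&I\end{bmatrix}}_{\text{from }H_R}
=\underbrace{\begin{bmatrix}I&G_{k-1}\\0&A^{\mathsf T}\\-A&0\\Q_k&-I\end{bmatrix}}_{\text{from }D}. \tag{5}
$$

For $k=N$ the same holds with the third row deleted and $P_N$ in place of $Q_k$. Since $H_R$ is block diagonal, $DH_R^{-1}$ and $H_Q$ have the same first $2N$ block columns. Multiplying by $H_Q^{-1}$ gives the following lemma.

**Lemma 3.1** *Let $A$ be nonsingular. Then $\tilde Dv=v$ for every vector $v$ whose last block is zero.*

**Remark 3.2** *Identity (5) is the relation from which Poupard et al. (2020, Sect. 4.1) designed $H_Q$. It is the only computation with the MPC data that the proof requires.*

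## 4 Hamiltonian/GMRES method

Let $\tilde z_0$ be any initial guess for (4), with residual $r_0=\tilde b-\tilde D\tilde z_0$. By definition, the $m$th GMRES iterate minimizes $\|\tilde b-\tilde Dy\|_2$ over $y\in\tilde z_0+\mathcal K_m$, where

$$
\mathcal K_m=\operatorname{span}\{r_0,\tilde Dr_0,\dots,\tilde D^{m-1}r_0\}.
$$

We use nothing else about the method.

### 4.1 Convergence proof

Let $A$ and $D$ be nonsingular, so that $\tilde D$ is nonsingular. The initial error $e=\tilde z-\tilde z_0$ satisfies $\tilde De=r_0$, and hence $\mathcal K_m=\operatorname{span}\{\tilde De,\dots,\tilde D^me\}$.

The last blocks of $e,\tilde De,\dots,\tilde D^{n_x}e$ are $n_x+1$ vectors in $\mathbb{R}^{n_x}$, so some nontrivial combination $v=\sum_{i=0}^{n_x}c_i\tilde D^ie$ has last block zero. Scale it so that its first nonzero coefficient is $c_j=1$. Then

$$
v=\tilde D^j(e-w),\qquad w=-\sum_{i=j+1}^{n_x}c_i\tilde D^{\,i-j}e\in\mathcal K_{n_x},
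$$

where an empty sum is zero. Lemma 3.1 gives $v=\tilde Dv$. Cancelling $\tilde D^j$ leaves $e-w=\tilde D(e-w)$, that is,

$$
e=w+\tilde De-\tilde Dw\in\mathcal K_{n_x+1}. \tag{6}
$$

Thus $\tilde z_0+\mathcal K_{n_x+1}$ contains $\tilde z$, the only vector with zero residual. This proves the theorem.

**Theorem 4.1 (Poupard, Heath and Güttel)** *Let $A$ and $D$ be nonsingular. For every right-hand side and every initial guess, unrestarted GMRES applied to (1) with preconditioners (2) and (3) reaches the solution after at most $n_x+1$ iterations in exact arithmetic.*

**Remark 4.2** *The bound also holds when $H=H_QH_R$ is applied entirely on the left or entirely on the right. Indeed, $H^{-1}D$ and $DH^{-1}$ are similar to $\tilde D$, and the validity of the inclusion in (6) for every $e$ is preserved by similarity.*

### 4.2 Comparison

We know of two earlier routes to Theorem 4.1. Both need identity (5), so the comparison concerns the steps that follow it.

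(1) In Poupard et al. (2020), the matrix $\tilde D$ is computed in companion-like form. The minimal polynomial $p$ of its last diagonal block has degree at most $n_x$ by the Cayley–Hamilton theorem, and a block multiplication gives $(\tilde D-I)p(\tilde D)=0$. The conclusion then comes from the minimal-polynomial bound for GMRES (Saad and Schultz, 1986; Campbell et al., 1996).

(2) In Carr et al. (2022, Theorem 1.2), the classical bound of $s+1$ iterations for $I+K$ with $\operatorname{rank}K=s$ is recorded, with a reference to Ehrig and Deuflhard (1997). It applies here because (5) implies $\operatorname{rank}(\tilde D-I)\le n_x$. The shortest standard proof known to us first confines all the Krylov spaces to $\operatorname{span}\{r_0\}+\operatorname{range}K$. It deduces that their increasing chain stops by step $s+1$, at an invariant subspace. It then uses the fact that the nonsingular matrix $I+K$ maps this subspace onto itself.

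Section 4.1 replaces either sequence of steps by one linear dependence and one cancellation. The saving over the second route is smaller than over the first, because the second is already elementary. It comes from working with the kernel of $\tilde D-I$, in which Lemma 3.1 directly supplies vectors, instead of its range. No chain of subspaces has to be followed, and (6) exhibits the solution.

The ingredients have precedents. Solving a polynomial relation for its lowest-order term is the usual way to place a solution in a Krylov space (Ipsen and Meyer, 1998); here the relation is imposed on the last blocks only. The equation $v=\tilde Dv$ plays the part of the factor $\tilde D-I$ in the first route. The general principle that one block governs Krylov convergence, up to an additional iteration, is studied for Schur-complement preconditioners by Southworth et al. (2019).

## 5 Companion-like matrix

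The explicit form of $\tilde D$ (Poupard et al., 2020, Theorem 4.3) remains useful for direct solvers. It also follows quickly from Lemma 3.1.

**Proposition 5.1** *Let $A$ be nonsingular. Then $\tilde D$ agrees with the identity outside its last block column. That column consists of the blocks $W_0,Y_0,\dots,W_{N-1},Y_{N-1},Z_N$, where $W_0=0$, $Y_0=-A^{-\mathsf T}$ and*

$$
\begin{aligned}
W_k&=A(W_{k-1}-G_{k-1}Y_{k-1}),\\
Y_k&=-A^{-\mathsf T}(Q_kW_{k-1}+F_kY_{k-1}),\qquad 1\le k<N,\\
Z_N&=-(P_NW_{N-1}+F_NY_{N-1}).
\end{aligned} \tag{7}
$$

**Proof.** The first assertion is Lemma 3.1. By (1) and (2), the last block column of $H_Q\tilde D=DH_R^{-1}$ has $-I$ in its second block and zeros elsewhere. Forward substitution with (3) gives the stated blocks. □

The right-hand sides of (18) and (19) in the preprint have the opposite sign to (7). The substitution displayed in the preprint's proof agrees with (7), and the difference does not affect the termination theorem.

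**Proposition 5.2** *For every $n_x\ge1$ and $N\ge1$, some system (1) satisfying the hypotheses of Theorem 4.1 requires exactly $n_x+1$ iterations from the zero initial guess.*

**Proof.** Take $A=I$, $G_k=I$, $Q_k=0$ and $P_N=\operatorname{diag}(1,\dots,n_x)$. Then (7) gives $W_k=kI$, $Y_k=-I$ and $Z_N=-(I+NP_N)$. The eigenvalues of $\tilde D$ are therefore the $n_x+1$ distinct nonzero numbers $1,-1-N,\dots,-1-n_xN$. In particular, $D$ is nonsingular.

Let $e$ be the sum of one eigenvector for each eigenvalue, and set $b=H_Q\tilde De$. Termination within $n_x$ iterations would give a polynomial $q$ of degree at most $n_x$ with $q(0)=1$ and $q(\tilde D)e=0$. Since the chosen eigenvectors are independent, $q$ would have $n_x+1$ distinct roots, which is impossible. □

## 6 Conclusion

We have given a self-contained proof that the unrestarted Hamiltonian/GMRES method of Poupard, Heath and Güttel terminates within $n_x+1$ iterations when $A$ and the Newton matrix are nonsingular. It has two steps: (i) the preconditioned matrix fixes every vector whose last block is zero, and (ii) one such vector, obtained from a linear dependence, yields the solution through (6). The bound is attained for every state dimension and horizon. Like the original theorem, the result concerns exact arithmetic and does not cover the shifted preconditioner proposed for singular $A$.

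## References

S. L. Campbell, I. C. F. Ipsen, C. T. Kelley, and C. D. Meyer. GMRES and the minimal polynomial. *BIT Numerical Mathematics*, 36:664–675, 1996.

A. K. Carr, E. de Sturler, and M. Embree. Analysis of GMRES for low-rank and small-norm perturbations of the identity matrix. arXiv:2210.12053, 2022.

R. Ehrig and P. Deuflhard. GMERR, an error minimizing variant of GMRES. Technical Report SC-97-63, ZIB, Berlin, 1997.

I. C. F. Ipsen and C. D. Meyer. The idea behind Krylov methods. *The American Mathematical Monthly*, 105(10):889–899, 1998.

E. Poupard, W. P. Heath, and S. Güttel. A Hamiltonian decomposition for fast interior-point solvers in model predictive control. MIMS EPrint 2020.6, The University of Manchester, 2020. Journal version: *Automatica*, article 109833, 2021.

C. V. Rao, S. J. Wright, and J. B. Rawlings. Application of interior-point methods to model predictive control. *Journal of Optimization Theory and Applications*, 99:723–757, 1998.

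Y. Saad and M. H. Schultz. GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems. *SIAM Journal on Scientific and Statistical Computing*, 7(3):856–869, 1986.

B. S. Southworth, A. A. Sivas, and S. Rhebergen. On fixed-point, Krylov, and $2\times2$ block preconditioners for nonsymmetric problems. arXiv:1911.02664, 2019.
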